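\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmT}{\mathrm{T}}
\newcommand{\Pker}{\mathrm{P}}
\newcommand{\Kker}{\mathrm{K}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\Mtt}{\mathtt{M}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\gen}{\mathcal{A}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Vol}{\mathrm{Vol}}
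\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Riemannian Score-Based Generative Modelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian score-based generative models (RSGMs) produce samples on a manifold by
running a geodesic random walk whose drift is a learned score. De Bortoli et al.\
(2022) bounded the error of this sampler on compact manifolds. Their proof and its
successors compare the walk with a time-reversed diffusion, by a coupling or by a
heat kernel parametrix. We give a short proof in which no diffusion process
appears. Liouville's theorem yields an exact formula for the density after one step
of the walk, and a one-variable Taylor expansion of that formula controls the
discretization error. The original theorem follows in a stronger form: the bound
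holds in total variation, is of first order in the step size, and requires no
regularity of the learned score.
\end{abstract}

\section{Introduction}

Score-based generative models corrupt data with noise and learn to undo the
corruption \citep{ho2020,song2021}. \citet{debortoli2022} carried this construction
over to Riemannian manifolds. Their main guarantee, the convergence theorem of their
Sec.~4, bounds the Wasserstein distance between the output of the sampler and the
data by three terms. These account for the initialization, the score approximation
and the time discretization.

The proof of that theorem is long. It uses a time-reversal formula, Girsanov theory
transported through a Nash embedding, and a coupling of geodesic random walks on
successively finer grids. The later analysis of \citet{xu2026} replaces the coupling
with a localization argument and a parametrix expansion. In both cases the hard part
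is to compare a step of the walk, started at a \emph{point}, with a diffusion started
at the same point.

We show that this comparison can be skipped. It is enough to know what one step does
to a \emph{smooth density}. Since the geodesic flow can be run backwards and preserves
the Gaussian measure on the tangent bundle, the new density is an explicit Gaussian
average. The formula involves no Jacobian and is unaffected by the cut locus.
Expanding it gives the Fokker--Planck equation up to an error $O(\gamma^2)$ for a step
of size $\gamma$, and these errors add up because Markov kernels contract total
variation. The whole proof is App.~\ref{app:convergence}. It uses no stochastic
calculus, and it relies only on the textbook facts listed in App.~\ref{app:prelim}.

\section{RSGMs on compact manifolds}
\label{sec:setting}

We first fix the setting. Let $\M$ be a compact connected smooth Riemannian manifold
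of dimension $d$ without boundary. Densities and $\mathrm{L}^q$ norms are taken with
respect to the uniform probability measure $\mu$, and a density is identified with the
measure it defines. The noising process is Brownian motion, with semigroup
$\Pker_t=\rme^{t\Delta/2}$. If $p_0$ is the data density, the noised density is
$p_t=\Pker_tp_0$. We write $\lambda_1$ for the smallest positive eigenvalue of
$-\Delta$, and $\tv{\nu-\nu'}=\sup_{\mathsf{A}}|\nu(\mathsf{A})-\nu'(\mathsf{A})|$.

Fix a horizon $T>0$, a number of steps $N\geq1$, and $\gamma=T/N$. Let $\bfs(t,\cdot)$
be measurable vector fields approximating the scores $\nabla\log p_t$. The sampler
\citep[Algorithms 1 and 2]{debortoli2022} is the geodesic random walk
\begin{equation}
\label{eq:sampler}
Y_0\sim\mu,\qquad
Y_{k+1}=\exp_{Y_k}\big[\gamma\,\bfs(T-k\gamma,Y_k)+\sqrt{\gamma}\,Z_{k+1}\big],
\qquad 0\leq k<N,
\end{equation}
where, given the past, $Z_{k+1}$ is a standard Gaussian vector in $\rmT_{Y_k}\M$.

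The theorem of \citet{debortoli2022} assumes that $p_0$ is smooth and positive, that
$\bfs$ is a continuous family of vector fields with
$|\bfs(t,x)-\nabla\log p_t(x)|\leq\Mtt$ for all $t$ and $x$, and that the heat kernel
satisfies an on-diagonal upper bound. It concludes that for $T>1/2$
\begin{equation}
\label{eq:original}
\mathbf{W}_1(\Law(Y_N),p_0)\leq
C\big(\rme^{-\lambda_1T}+\sqrt{T/2}\,\Mtt+\rme^T\gamma^{1/2}\big),
\end{equation}
with $C$ independent of $T$.\footnote{The bound is printed there with an equality sign
and proved as an inequality. The recursion recalled at the start of their App.~I.1
differs from \eqref{eq:sampler}, but both the statement in their Sec.~4 and its proof
concern \eqref{eq:sampler}.} Here $\mathbf{W}_1$ is the Wasserstein distance of order
one and $\Law$ denotes the law of a random variable.

\section{Convergence through Liouville's theorem}

The argument has three components: i) an exact expression for the density after one
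step, ii) its expansion in the step size, iii) an explicit curve of densities which
starts at $\mu$, ends near $p_0$, and is tracked by the walk. Table~\ref{tab:compare}
sets them against the ingredients of earlier proofs.

\subsection{One step of a geodesic random walk}

For a vector field $b$, let $\Kker_b(x,\cdot)$ be the law of
$\exp_x[\gamma b(x)+\sqrt\gamma Z]$, with $Z$ standard Gaussian in $\rmT_x\M$. We
write $r\Kker_b$ for the law after one step when the starting point has density $r$.

\begin{proposition}[Density after one step]
\label{prop:density}
Let $r$ be a smooth density and $b$ a smooth vector field. For $y\in\M$ and
$v\in\rmT_y\M$, let $c_\tau=\exp_y[\tau v]$ and
\begin{equation}
\label{eq:F}
F_{y,v}(\tau)=r(c_\tau)\,
\exp\big(-\tau\ip{b(c_\tau)}{\dot c_\tau}-\tfrac12\tau^2|b(c_\tau)|^2\big).
\end{equation}
Then $r\Kker_b$ has density $y\mapsto\E[F_{y,Z}(\sqrt\gamma)]$, with $Z$ standard
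Gaussian in $\rmT_y\M$.
\end{proposition}

The function \eqref{eq:F} only involves $r$ and $b$ along a single geodesic. It can
therefore be expanded by ordinary calculus, without coordinates or curvature
estimates.

\begin{proposition}[One-step expansion]
\label{prop:expansion}
Let $r$ and $b$ be as above, with $\|r\|_{\mathrm{C}^4}\leq A$ and
$\|b\|_{\mathrm{C}^4}\leq A$. There is $C$, depending only on $A$ and $d$, such that
for $\gamma\leq1$
\[
\big\|r\Kker_b-r-\gamma\{\tfrac12\Delta r-\dive(rb)\}\big\|_\infty\leq C\gamma^2 .
\]
\end{proposition}

Both propositions are proved in App.~\ref{app:onestep}.

\subsection{Convergence results}

\begin{theorem}[Convergence of RSGM]
\label{thm:main}
Let $p_0$ be a smooth positive density. There is $C$, depending only on $\M$ and
$p_0$, such that for all $T>0$ and $N\geq1$, if
$|\bfs(t,x)-\nabla\log p_t(x)|\leq\Mtt$ on $[0,T]\times\M$, then
\begin{equation}
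\label{eq:main}
\tv{\Law(Y_N)-p_0}\leq
\|p_0\|_2^2\,\rme^{-\lambda_1T}+\tfrac12\sqrt{T}\,\Mtt+C\,T\gamma .
\end{equation}
In particular, \eqref{eq:original} holds with a constant depending only on $\M$ and
$p_0$.
\end{theorem}

The proof, in App.~\ref{app:main}, applies Proposition~\ref{prop:expansion} along the
curve $r_t=p_{T-t}\,\Pker_t(1/p_T)$. This curve is chosen in place of $p_{T-t}$ in
order to reach the exponent stated in \eqref{eq:original}. Brownian motion has
generator $\Delta/2$, so $\tv{p_T-\mu}$ is in general of order $\rme^{-\lambda_1T/2}$.
Bounding the initialization error by this quantity, as the original proof does, thus
gives only half of the stated rate. Theorem~\ref{thm:main} shows that the stated rate
is nevertheless correct.

The same proof also handles a score that is only accurate in mean square.

\begin{corollary}
\label{cor:L2}
Without the uniform bound on the score error, \eqref{eq:main} holds with
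$\frac12\sqrt T\,\Mtt$ replaced by $C\mathcal{E}$, where
$\mathcal{E}^2=\gamma\sum_{k=1}^{N}\int_\M|\bfs(k\gamma,\cdot)-\nabla\log
p_{k\gamma}|^2\,p_{k\gamma}\,\rmd\mu$.
\end{corollary}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\toprule
 & \citet{debortoli2022} & \citet{xu2026} & This paper\\
\midrule
Time-reversed SDE & Used & Used & Not used\\
Score error & Girsanov, Nash embedding & Girsanov, frozen drifts & KL between Gaussians\\
Discretization & Dyadic coupling & Li--Yau, parametrix & Liouville, Taylor\\
Order in $\gamma$ & $1/2$ in $\mathbf{W}_1$ & $1/2$ in TV & $1$ in TV\\
Data & Smooth, positive & Any, with early stopping & Smooth, positive\\
\bottomrule
\end{tabular}
\caption{Ingredients and scope of convergence proofs for RSGMs.}
\label{tab:compare}
\end{table}

\section{Related work}

We describe here the closest results and the origin of the ideas that we borrow.

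\textbf{Convergence of RSGMs.}
The discretization bound of \citet{debortoli2022} adapts the coupling of
\citet{cheng2022}, and its constant depends on Lipschitz constants of $\bfs$.
\citet{zhan2026} obtain pathwise order $1/2$ for such walks by comparison with an Euler
scheme in an ambient space. \citet{xu2026} prove a total variation bound for a variant
of \eqref{eq:sampler} that rejects long steps and stops early. They allow arbitrary
data and mean-square score errors, and their constants are polynomial in the dimension.
Our results do not contain theirs.

\textbf{Weak error analysis.}
Summing one-step Taylor errors along a solution of a Kolmogorov equation is the method
of \citet{talay1990}. \citet{bharath2025} use it on compact manifolds and obtain order
one for smooth test functions. Rough test functions require more work, which
\citet{bally1996} carry out in Euclidean space with Malliavin calculus. We use the
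adjoint form of the method. Proposition~\ref{prop:density} puts every derivative on the
density and the drift, so no test function is differentiated.

\textbf{Geodesic Monte Carlo.}
Invariance of the Liouville measure is the standard way to prove that geodesic Markov
chains are reversible \citep{byrne2013,mangoubi2018,jiang2026}, and the involution used
in App.~\ref{app:onestep} comes from that literature. Our contribution is to apply it to
a walk with drift and no Metropolis correction, and to read off the discretization
error. We are not aware of an earlier analysis of RSGMs along these lines.

\textbf{Euclidean diffusion models.}
Controlling the score error by relative entropy is standard \citep{ho2020,chen2023}, and
\citet{reeves2025} give an analysis entirely in discrete time. \citet{strasman2026}
study how the backward dynamics forgets its initialization. Products of a forward and a
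backward solution of the heat equation, such as $r_t$, are classical in the theory of
$h$-transforms and Schr\"odinger bridges \citep{leonard2014}.

\section{Discussion and limitations}

We have derived the convergence theorem for RSGMs from a change of variables and a
Taylor expansion. Like the original theorem, the result concerns smooth positive data
on a compact manifold. We have not tracked how the constant in front of $T\gamma$
depends on the dimension, on $\min p_0$ or on the derivatives of $p_0$. The exact formula
relies on Gaussian increments and on the true exponential map, so samplers built on
retractions would need a further argument.

\appendix

\section{Organization of the supplementary}

App.~\ref{app:prelim} states the standard facts that we use, and
App.~\ref{app:convergence} proves all the results of the main text.
App.~\ref{app:reversal} is independent of the rest. It gives a direct proof of the
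time-reversal formula of \citet{debortoli2022}, which their convergence proof needs and
ours does not.

\section{Notation and preliminaries}
\label{app:prelim}

For a function or vector field $u$, let
$\|u\|_{\mathrm{C}^m}=\max_{j\leq m}\sup_\M|\nabla^ju|$, where $\nabla$ is the
Levi-Civita connection.

\paragraph{Liouville's theorem.}
Let $\Pi$ be the law of $(x,v)\in\rmT\M$ when $x\sim\mu$ and $v$ is standard Gaussian in
$\rmT_x\M$. Then $\Pi$ is invariant under the geodesic flow and under $v\mapsto-v$.
Indeed, in the coordinates $(x^i,\xi_i)$ with $\xi_i=g_{ij}v^j$, the measure $\Pi$ is
proportional to $\rme^{-H}\rmd x\,\rmd\xi$, where $H=\frac12g^{ij}\xi_i\xi_j$. The geodesic
flow is the Hamiltonian flow of $H$, so it preserves both $H$ and $\rmd x\,\rmd\xi$
\citep{arnold1989}.

\paragraph{Heat semigroup.}
The operators $\Pker_t$ are self-adjoint contractions of $\mathrm{L}^2(\mu)$ that commute
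with $\Delta$. For smooth $f$, the function $\Pker_tf(x)$ is smooth on
$[0,\infty)\times\M$ and lies between $\min f$ and $\max f$. If $\int f\,\rmd\mu=0$, then
$\|\Pker_tf\|_2\leq\rme^{-\lambda_1t/2}\|f\|_2$ \citep{chavel1984}. For integers $m,n$ with
$2n>m+d/2$, the Sobolev inequality on $\M$ gives
$\|u\|_{\mathrm{C}^m}\leq C_{m,n}\|(1-\Delta)^nu\|_2$ \citep[Chapters 4 and 5]{taylor2011}.
Taking $u=\Pker_tf$ yields
\begin{equation}
\label{eq:smooth}
\sup_{t\geq0}\|\Pker_tf\|_{\mathrm{C}^m}\leq C_{m,n}\|(1-\Delta)^nf\|_2 .
\end{equation}

\paragraph{Distances between measures.}
We have $\mathbf{W}_1(\nu,\nu')\leq\mathrm{diam}(\M)\tv{\nu-\nu'}$ and Pinsker's inequality
$\tv{\nu-\nu'}^2\leq\frac12\KL(\nu|\nu')$. Applying the same map or Markov kernel to two
measures increases neither their total variation distance nor their relative entropy.
By the chain rule, the relative entropy between two Markov chains with the same initial
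law is the sum of the relative entropies between their transitions, averaged under the
first chain. Finally,
$\KL(\mathrm{N}(a,\gamma\Id)\,|\,\mathrm{N}(a',\gamma\Id))=|a-a'|^2/(2\gamma)$.

\section{Convergence of RSGM}
\label{app:convergence}

\subsection{One-step estimates}
\label{app:onestep}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Let $\varepsilon=\sqrt\gamma$. A step from $x$ lands at $\exp_x[\varepsilon w]$ with
$w\sim\mathrm{N}(\varepsilon b(x),\Id)$. Writing this law through its density with respect
to $\mathrm{N}(0,\Id)$, we get for bounded measurable $\varphi$
\[
\int_\M\varphi\,\rmd(r\Kker_b)=\int_{\rmT\M}\varphi(\exp_x[\varepsilon w])\,r(x)\,
\exp\big(\varepsilon\ip{b(x)}{w}-\tfrac12\varepsilon^2|b(x)|^2\big)\,\rmd\Pi(x,w).
\]
Substitute $(x,w)=(c_\varepsilon,-\dot c_\varepsilon)$, where $c_\tau=\exp_y[\tau v]$. The map
$(y,v)\mapsto(x,w)$ is the geodesic flow followed by a change of sign, so it preserves
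$\Pi$. Running the geodesic backwards shows that $\exp_x[\varepsilon w]=y$. The integral
therefore equals $\int_{\rmT\M}\varphi(y)F_{y,v}(\varepsilon)\,\rmd\Pi(y,v)$, which is the
claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
The velocity $\dot c_\tau$ is parallel along $c$ and has norm $|v|$. Hence, for $j\leq4$,
the $j$-th covariant derivatives in $\tau$ of $r(c_\tau)$ and $b(c_\tau)$ are
$\nabla^jr(\dot c_\tau,\dots,\dot c_\tau)$ and $\nabla^jb(\dot c_\tau,\dots,\dot c_\tau)$, of
norm at most $A|v|^j$. On $[0,1]$, the exponent in \eqref{eq:F} is thus at most $A|v|$,
and its $j$-th derivative is bounded by $C(1+|v|)^{j+1}$. By the product and chain rules,
\[
|F_{y,v}^{(4)}(\tau)|\leq C(1+|v|)^8\,\rme^{A|v|},\qquad\tau\in[0,1],
\]
and the right-hand side has a finite Gaussian mean.

We now expand $F_{y,v}$ to third order at $0$ and average over $v=Z$. The constant term
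is $r(y)$. Since $F_{y,-v}(\tau)=F_{y,v}(-\tau)$, the terms of orders one and three are odd
in $v$ and average to zero. With all fields evaluated at $y$,
\[
F_{y,v}''(0)=\nabla^2r(v,v)-2\ip{\nabla r}{v}\ip{b}{v}
+r\big\{\ip{b}{v}^2-|b|^2-2\ip{\nabla_vb}{v}\big\}.
\]
As $Z$ has identity covariance,
$\E[F''_{y,Z}(0)]=\Delta r-2\ip{\nabla r}{b}-2r\dive(b)=\Delta r-2\dive(rb)$. Taylor's
formula at $\tau=\sqrt\gamma$ and Proposition~\ref{prop:density} give the result.
\end{proof}

\subsection{Main results}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants $C$ depend only on $\M$ and $p_0$. We may assume $T\gamma\leq1$, since otherwise
\eqref{eq:main} holds with $C=1$. As $\gamma\leq T$, this gives $\gamma\leq1$. For
$t\in[0,T]$ set
\[
b_t=\nabla\log p_{T-t},\qquad h_t=\Pker_t(1/p_T),\qquad r_t=p_{T-t}\,h_t .
\]
Then $r_0=1$ and $r_tb_t=h_t\nabla p_{T-t}$. The heat equation gives
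\begin{equation}
\label{eq:FP}
\partial_tr_t=\tfrac12\big(p_{T-t}\Delta h_t-h_t\Delta p_{T-t}\big)
=\tfrac12\Delta r_t-\dive(r_tb_t).
\end{equation}
In particular the mass of $r_t$ is constant, so each $r_t$ is a probability density. Let
$(Y_k^\star)$ be the walk \eqref{eq:sampler} run with the exact score. It starts from
$\mu$ and has transition kernels $\Kker_k=\Kker_{b_{k\gamma}}$. We compare in turn
$\Law(Y_N^\star)$ with $r_T$, then $r_T$ with $p_0$, then $\Law(Y_N)$ with
$\Law(Y_N^\star)$.

\medskip\noindent(a) \emph{Discretization.}
By \eqref{eq:smooth} and $p_t\geq\min p_0>0$, each $\mathrm{C}^m$ norm of $p_t$, $1/p_t$ and
$\nabla\log p_t$ is bounded uniformly in $t\geq0$. By \eqref{eq:smooth} again, each
$\mathrm{C}^m$ norm of $h_t$ is bounded uniformly in $t$ and $T$. Time derivatives of $p_t$
and $h_t$ are space derivatives, by the heat equation. So $\|r_t\|_{\mathrm{C}^4}$,
$\|b_t\|_{\mathrm{C}^4}$ and $\|\partial_t^2r_t\|_\infty$ are at most $C$. By
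Proposition~\ref{prop:expansion} and \eqref{eq:FP}, the density $r_{k\gamma}\Kker_k$ is
within $C\gamma^2$ of $(r_t+\gamma\,\partial_tr_t)|_{t=k\gamma}$. Hence
\begin{equation}
\label{eq:local}
\|r_{k\gamma}\Kker_k-r_{(k+1)\gamma}\|_\infty\leq C\gamma^2 .
\end{equation}
Since $\Kker_k$ contracts total variation,
\[
\tv{\Law(Y^\star_{k+1})-r_{(k+1)\gamma}}\leq\tv{\Law(Y^\star_k)-r_{k\gamma}}+C\gamma^2 .
\]
The distance vanishes at $k=0$, so $\tv{\Law(Y^\star_N)-r_T}\leq CN\gamma^2=CT\gamma$.

\medskip\noindent(b) \emph{Initialization.}
From $1/p_T-1=(1-p_T)+(1-p_T)^2/p_T$ we obtain
\[
r_T-p_0=p_0\,(1-p_{2T})+p_0\,\Pker_T\big[(1-p_T)^2/p_T\big].
\]
The last term is nonnegative. Its integral is $\|1-p_T\|_2^2$, because $\Pker_T$ is
self-adjoint and $\Pker_Tp_0=p_T$. Moreover
$\|1-p_t\|_2\leq\rme^{-\lambda_1t/2}\|1-p_0\|_2\leq\rme^{-\lambda_1t/2}\|p_0\|_2$. Therefore
\[
\tv{r_T-p_0}=\tfrac12\|r_T-p_0\|_1
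\leq\tfrac12\big(\|p_0\|_2\|1-p_{2T}\|_2+\|1-p_T\|_2^2\big)
\leq\|p_0\|_2^2\,\rme^{-\lambda_1T}.
\]

\noindent(c) \emph{Score approximation.}
The transitions of $(Y^\star_k)$ and $(Y_k)$ from a point $x$ are the images under $\exp_x$
of two Gaussians with covariance $\gamma\Id$ and means $\gamma b_{k\gamma}(x)$ and
$\gamma\bfs(T-k\gamma,x)$. By the chain rule,
\begin{equation}
\label{eq:KL}
\KL\big(\Law(Y_N^\star)\,|\,\Law(Y_N)\big)\leq
\frac\gamma2\sum_{k=0}^{N-1}\E\big[|b_{k\gamma}(Y_k^\star)-\bfs(T-k\gamma,Y_k^\star)|^2\big].
\end{equation}
This is at most $T\Mtt^2/2$, so Pinsker's inequality gives
$\tv{\Law(Y_N)-\Law(Y_N^\star)}\leq\frac12\sqrt T\,\Mtt$.

\medskip
Adding the three bounds proves \eqref{eq:main}. To obtain \eqref{eq:original}, multiply by
$\mathrm{diam}(\M)$ and note that $T\gamma\leq T^{3/2}\gamma^{1/2}\leq\rme^T\gamma^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L2}]
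Again assume $T\gamma\leq1$. We have $\min p_0/\max p_0\leq r_t\leq p_{T-t}/\min p_0$. The
lower bound and \eqref{eq:local} give $r_{k\gamma}\Kker_k\leq(1+C\gamma^2)r_{(k+1)\gamma}$. By
induction, $\Law(Y_k^\star)\leq\rme^{CT\gamma}r_{k\gamma}\leq Cp_{T-k\gamma}$ as measures. The
right-hand side of \eqref{eq:KL} is then at most $C\mathcal{E}^2$, and steps (a) and (b) are
unchanged.
\end{proof}

\section{Time-reversal formula}
\label{app:reversal}

For completeness we also prove Theorem~1 of \citet{debortoli2022}. The strategy of this
section is not new. It is the entropy method of \citet{follmer1986}, on which
\citet{cattiaux2021} also build, together with the Riesz representation argument of
\citet{leonard2012}. Applying it to one test function at a time removes the need for a
Nash embedding, a Girsanov theorem, or the abstract integration by parts theorem of
\citet{cattiaux2021}.

Here $\M$ is complete and may be non-compact. Let $\Qbb_x$ be the law of Brownian motion on
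$[0,T]$ started at $x$, and $\Qbb=\int_\M\Qbb_x\,\rmd\Vol(x)$. Since the heat kernel is
symmetric, $\Qbb$ has marginals $\Vol$ and is invariant under time
reversal.\footnote{As in the original statement, Brownian motion is taken to be defined up
to time $T$. If it can explode, let $\Qbb$ keep only the surviving paths. It is still
invariant under reversal, and the $\Qbb$-integrals in step (a) are bounded by those for the
process sent to a cemetery point where test functions vanish.} A continuous process solves
$\rmd\bfX_t=b_t(\bfX_t)\rmd t+\rmd\bfB_t^\M$ if, for every $f\in\mathrm{C}_c^\infty(\M)$,
\[
f(\bfX_t)-\int_0^t\{\ip{b_u}{\nabla f}+\tfrac12\Delta f\}(\bfX_u)\,\rmd u
\]
is a local martingale in the filtration of $\bfX$. As in the original proof, a diffusion is
understood to be Markov.

\begin{theorem}[Time reversal]
Let $b$ be a measurable vector field, and let $(\bfX_t)_{t\in[0,T]}$ be a diffusion with law
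$\Pbb$ solving $\rmd\bfX_t=b(\bfX_t)\rmd t+\rmd\bfB^\M_t$. Suppose that
$\KL(\Pbb|\Qbb)<\infty$ and that each $\bfX_t$ has a smooth positive density $p_t$ with
respect to $\Vol$. Then $\bfY_t=\bfX_{T-t}$ solves
\[
\rmd\bfY_t=\{-b(\bfY_t)+\nabla\log p_{T-t}(\bfY_t)\}\rmd t+\rmd\bfB_t^\M .
\]
\end{theorem}

\begin{proof}
We work on path space, and $\E$ denotes expectation under $\Pbb$. The entropy assumption
gives a density $D=\rmd\Pbb/\rmd\Qbb$ with $\E[\log^+D]<\infty$. Write
$\gen=\ip{b}{\nabla}+\frac12\Delta$ and fix $f\in\mathrm{C}^\infty_c(\M)$.

\medskip\noindent(a) \emph{There is a square-integrable drift in both directions of time.}
Let $\mathsf{A}$ be the event that the path meets the support of $f$. Take
$\chi\in\mathrm{C}_c^\infty(\M)$ equal to $1$ on that support. By Doob's inequality,
\[
\Qbb(\mathsf{A})\leq\int\sup_{t\leq T}\chi(\bfX_t)^2\,\rmd\Qbb
\leq3\int_\M\{\chi^2+4T|\nabla\chi|^2+\tfrac14T^2(\Delta\chi)^2\}\,\rmd\Vol<\infty .
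\]
For a bounded elementary predictable process $a$, let
\[
S=\int_0^Ta_u\,\rmd f(\bfX_u)
-\frac12\int_0^T\{a_u\Delta f(\bfX_u)+a_u^2|\nabla f(\bfX_u)|^2\}\,\rmd u .
\]
Under each $\Qbb_x$, $\rme^S$ is the terminal value of an exponential martingale and has mean
one. Since $S=0$ outside $\mathsf{A}$, we get $\int_{\mathsf{A}}\rme^S\rmd\Qbb=\Qbb(\mathsf{A})$.
Integrating Young's inequality $DS\leq D\log^+D+\rme^S$ over $\mathsf{A}$ gives
$\E[S]\leq\E[\log^+D]+\Qbb(\mathsf{A})$.

The linear form $\ell(a)=\E[\int_0^Ta_u\rmd f(\bfX_u)]$ thus satisfies
$\ell(a)\leq C(1+\|a\|^2)$, where the norm is that of $\mathrm{L}^2(\rmd u\otimes\Pbb)$. By
scaling, $\ell$ is bounded. The Riesz theorem provides a predictable
$\alpha\in\mathrm{L}^2(\rmd u\otimes\Pbb)$ representing $\ell$, which means that
$f(\bfX_t)-\int_0^t\alpha_u\rmd u$ is a martingale. Uniqueness of the semimartingale
decomposition forces $\alpha_u=\gen f(\bfX_u)$ almost everywhere. So, for every test function,
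the forward drift is square integrable and the local martingale is a martingale.

Since $\Qbb$ is invariant under reversal, the construction also applies to $\bfY$. It gives
$\beta\in\mathrm{L}^2(\rmd u\otimes\Pbb)$, with $\beta_t$ measurable for
$\mathcal{G}_t=\sigma(\bfX_u,\,u\geq t)$, such that $f(\bfY_t)-\int_0^t\beta_{T-u}\rmd u$ is a
martingale in the filtration of $\bfY$.

\medskip\noindent(b) \emph{Identification of $\beta$.}
Let $g$ range over a countable uniformly dense subset of $\mathrm{C}_c^\infty(\M)$ containing
$f$. Almost every $t\in(0,T)$ is a Lebesgue point of all the $\mathrm{L}^2(\Pbb)$-valued maps
$u\mapsto\beta_u$, $\gen g(\bfX_u)$, $\gen(fg)(\bfX_u)$. Fix such a $t$. Then, in
$\mathrm{L}^2(\Pbb)$,
\[
\beta_t=\lim_{s\uparrow t}\,(t-s)^{-1}\,\E[f(\bfX_s)-f(\bfX_t)\,|\,\mathcal{G}_t].
\]
By the Markov property, $\beta_t$ is almost surely a function of $\bfX_t$. Next,
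\[
g(\bfX_t)\{f(\bfX_s)-f(\bfX_t)\}
=f(\bfX_s)\{g(\bfX_t)-g(\bfX_s)\}-\{(fg)(\bfX_t)-(fg)(\bfX_s)\}.
\]
Take expectations, using the forward martingales on the right. Dividing by $t-s$ and letting
$s\uparrow t$ gives
\begin{align*}
\E[g(\bfX_t)\beta_t]&=\E[\{f\gen g-\gen(fg)\}(\bfX_t)]
=-\int_\M\{g\,\gen f+\ip{\nabla f}{\nabla g}\}\,p_t\,\rmd\Vol\\
&=\int_\M g\,\{\ip{-b+\nabla\log p_t}{\nabla f}+\tfrac12\Delta f\}\,p_t\,\rmd\Vol,
\end{align*}
where the last step is the divergence theorem. As this holds for a dense set of $g$, we
conclude that $\beta_t=\{\ip{-b+\nabla\log p_t}{\nabla f}+\frac12\Delta f\}(\bfX_t)$ almost
surely, for almost every $t$. With (a), this is the stated equation for $\bfY$.
\end{proof}

\end{document}
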